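# Optimal designs for the BLUE in regression models with smooth errors and measurement noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We solve, to first order, the optimal design problem for the best linear unbiased estimator (BLUE) in regression with Matérn errors and measurement noise. The smoothness, the dimension and the number of parameters are arbitrary. If the spectral density decays like $|\omega|^{-2s}$ with $s>1$, then under a non-degeneracy condition the best $N$-point design exceeds the variance of the continuous BLUE by a term of order $N^{-1/(2s-1)}$. We identify the constant and show that all asymptotically optimal designs concentrate in a boundary layer whose profile depends only on $s$. For $s=2$ the profile has two atoms. For every integer $s\ge3$ it has infinitely many, which approach a geometric progression with an explicit algebraic ratio. For continuous autoregressive errors we also describe the optimal approximate design at a fixed large $N$. It has a continuous part, and from order three onwards infinitely many atoms accumulate at the edge of that part.

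## 1. Introduction

Suppose that $N$ observations
$$
y_i=\theta^Tf(t_i)+\epsilon(t_i)+e_i,\qquad i=1,\dots,N, \tag{1.1}
$$
can be taken at points of a compact set $\mathcal T\subset\mathbb R^d$, with replications allowed. Here $\theta\in\mathbb R^m$ is unknown and $\epsilon$ is a centred process with covariance kernel $K$. The measurement errors $e_i$ are centred, have variance $\sigma^2>0$, and are uncorrelated with each other and with $\epsilon$.

No linear unbiased estimator can improve on the continuous BLUE, which uses the whole noise-free path. For many smooth processes on an interval, Dette, Pepelyshev and Zhigljavsky (2016b) showed that this estimator combines an integral of the path with its values and derivatives at the two endpoints. On numerical grounds they recommended designs that imitate this form. However, derivatives are seldom measured, and under noise they cannot simply be replaced by differences at nearby points. This raises three questions. How close can $N$ observations come to the continuous BLUE? Where should they be taken? What does the optimal design look like for a given $N$?

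The continuous BLUE goes back to Grenander (1950) and Parzen (1961). The asymptotic design theory of Sacks and Ylvisaker (1966, 1968, 1970) treats $d=1$ and $\sigma=0$ [see also Näther (1985) and Ritter (2000)]. For Markovian errors, Dette, Pepelyshev and Zhigljavsky (2016a) obtained designs from the signed measure that defines the BLUE. It is known that noise makes the design problem convex. This underlies the Bayesian version of the theorem of Elfving (1952) [see Chaloner (1984)], and a related device is used by Pázman, Hainy and Müller (2022).

The closest earlier result known to us is due to Ritter (1996). He found the order of the minimal error in recovering a derivative at one point from noisy data. For $d=1$ and integer $s$ his problem has the same exponent as ours. A related support problem, for positive measures of minimal energy under the exponential kernel, is studied by Dajani (2026).

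Our main result, Theorem 3.1, gives the smallest possible excess variance over the continuous BLUE as
$$
\kappa_s\Big(\int_{\partial\mathcal T}|g|^{2-1/s}\Big)^{2s/(2s-1)}\Big(\frac{\sigma^2}{N}\Big)^{1/(2s-1)}(1+o(1)).
$$
Here $g$ is the leading boundary coefficient of the continuous BLUE. For autoregressive errors on an interval it is, up to sign, the weight of the highest derivative. The theorem also gives the limiting form of every asymptotically optimal design.

The constant $\kappa_s$ and the limiting profile come from one convex problem on the half-line. Theorem 4.1 determines the structure of its solution for all integer $s$. For non-integer $s$ we give only the variational characterization. Theorem 4.2 answers the third question for autoregressive errors. It shows, for example, that for the Matérn kernel with parameter $5/2$ and large $N$, the optimal approximate design for the mean has infinitely many isolated support points.

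Section 2 reduces the design problem to a convex problem for an arbitrary continuous kernel. Section 3 contains the asymptotic solution, and Section 4 the results on supports. Examples follow in Section 5, and the proofs are collected in Section 6.

## 2. General linear estimators and optimal designs

### 2.1. The loss of a design

Let $K$ be continuous. For an $\mathbb R^k$-valued measure $G$ on $\mathcal T$ with variation measure $|G|$, put
$$
\|G\|_1=|G|(\mathcal T),\qquad \|G\|_K^2=\iint K(t,u)\,G(dt)^TG(du),\qquad KG=\int K(\cdot,u)\,G(du).
$$
The completion $\mathcal L$ of the scalar measures under $\|\cdot\|_K$ is dual to the reproducing kernel Hilbert space $\mathcal H$ of $K$. The pairing $\langle G,v\rangle$ extends $\int v\,dG$.

We assume that $f_1,\dots,f_m$ are linearly independent elements of $\mathcal H$. Let $\zeta\in\mathcal L^m$ solve $K\zeta=f$ on $\mathcal T$, and put $C=\langle\zeta,f^T\rangle$.

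Fix a non-zero $k\times m$ matrix $\Lambda$, and consider estimation of $\Lambda\theta$ under mean squared error. We call $G$ *unbiased* if $\langle G,f^T\rangle=\Lambda$. The continuous BLUE is $G^*=\Lambda C^{-1}\zeta$, and every unbiased $G$ satisfies $\|G\|_K^2=\|G^*\|_K^2+\|G-G^*\|_K^2$.

A *design* is a probability measure $\xi$ on $\mathcal T$. Its *loss* at noise level $\tau>0$ is
$$
\Delta_\tau(\xi)=\inf\Big\{\|G-G^*\|_K^2+\tau\int\Big|\frac{dG}{d\xi}\Big|^2d\xi\;:\;G\ll\xi,\ G\text{ unbiased}\Big\}. \tag{2.1}
$$
If $\xi$ is the empirical measure of $t_1,\dots,t_N$ and $\tau=\sigma^2/N$, this is the mean squared error of the BLUE in (1.1) minus that of the continuous BLUE. Let $\Delta^{(N)}$ be the infimum of the loss over these exact designs, and $\Delta_\tau$ its infimum over all designs.

### 2.2. Reduction to a convex problem

Define
$$
F_\tau(G)=\|G-G^*\|_K^2+\tau\|G\|_1^2 .
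$$
We write $a\sim b$ if $a/b\to1$. Parts (i) and (iv) of the next theorem are a form of Elfving's argument.

**Theorem 2.1.**

(i) *$\Delta_\tau$ is the minimum of $F_\tau$ over unbiased measures. The optimal designs are the measures $|G|/\|G\|_1$, where $G$ is a minimizer. If $\|\cdot\|_K$ is a norm on measures, the optimal design is unique.*

(ii) *$\Delta^{(N)}\sim\Delta_{\sigma^2/N}$ as $N\to\infty$.*

(iii) *As $\tau\to0$, the ratio $\Delta_\tau/\tau$ tends to the minimum of $\|G\|_1^2$ over the measures $G$ that represent $G^*$. It tends to infinity if there is no such measure.*

(iv) *Let $k=1$, let $G$ be a minimizer and put $\delta=\tau\|G\|_1$. There is $\beta\in\mathbb R^m$ such that $v=\beta^Tf-KG$ satisfies $|v|\le\delta$ on $\mathcal T$ and $v=\pm\delta$ on the support of $G^\pm$. As $\tau\to0$, we have $\delta\to0$ and $\beta\to C^{-1}\Lambda^T$.*

Thus the loss is of order $1/N$ exactly when the continuous BLUE is the integral of the path against a signed measure.

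## 3. Optimal designs for Matérn and autoregressive errors

### 3.1. The BLUE near the boundary

From now on $f\in C^\infty(\mathcal T)$ and $K(t,u)=(2\pi)^{-d}\int e^{i\omega\cdot(t-u)}\hat K(\omega)\,d\omega$. We consider two families.

* **(M)** Matérn errors with parameter $\nu>0$. Here $\hat K(\omega)=(\lambda^2+|\omega|^2)^{-s}$ with $\lambda>0$ and $s=\nu+d/2$. The set $\mathcal T$ is the closure of a bounded domain with $C^\infty$ boundary.
* **(AR)** Continuous autoregressive errors of order $p$ on $\mathcal T=[A,B]$. Here $\hat K(\omega)=|P(i\omega)|^{-2}$, where $P$ is a real monic polynomial of degree $s=p$ with zeros in the open left half-plane.

A constant factor in $K$ can be removed by rescaling the observations. For $d=1$, integration over $\partial\mathcal T$ means summation over the two endpoints.

Let $\ell(t)$ be the signed distance to $\partial\mathcal T$, positive inside, and let $\bar t$ be a nearest boundary point. Fix a smooth cut-off $0\le\chi\le1$ which is supported in a tubular neighbourhood of $\partial\mathcal T$ and equals one near $\partial\mathcal T$. Let
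$$
\zeta_s(x)=x_+^{-s}/\Gamma(1-s)
$$
be the distribution on $\mathbb R$ with Fourier transform $(i\omega)^{s-1}$. For an integer $p$ we have $\zeta_p=\delta_0^{(p-1)}$.

We use the known representation
$$
\zeta=\chi\,\gamma(\bar t)\,\zeta_s(\ell(t))+R,\qquad \gamma\in C^\infty(\partial\mathcal T),\quad R\in H^{1-s}(\mathbb R^d),\quad\operatorname{supp}R\subset\mathcal T. \tag{3.1}
$$

In case (AR) this is the form found by Dette, Pepelyshev and Zhigljavsky (2016b). Indeed, write $D=d/dt$ and $Q=P(D)P(-D)$. The function $u=K\zeta\in H^p(\mathbb R)$ equals $f$ on $[A,B]$. It solves $P(-D)u=0$ to the left of $A$ and $P(D)u=0$ to the right of $B$. Since $\zeta=Qu$, we obtain (3.1) with
$$
\gamma(A)=P(-D)f(A),\qquad\gamma(B)=P(D)f(B),
$$
and $\zeta$ has density $Qf$ in $(A,B)$.

In case (M), (3.1) follows from Theorem 4.4 and Section 5 of Grubb (2015). That result concerns a classical elliptic pseudodifferential operator of type and factorization index $\mu$. Suppose that $u\in H^r$, $r>\mu-1/2$, is supported in $\mathcal T$, and that its image, restricted to the interior, is smooth up to the boundary. Then $u$ is smooth in the interior and has a boundary expansion in $\ell_+^{\mu+j}/\Gamma(\mu+j+1)$, $j\ge0$, with smooth coefficients. We apply this to $K$ with $\mu=r=-s$. [For the exponential kernel see also Gimperlein, Goffeng and Louca (2022).]

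If $s\le1$, which means $d=1$ and $\nu\le1/2$ in case (M), then $\zeta$ is a finite measure and Theorem 2.1 gives the asymptotic loss. We therefore assume $s>1$.

### 3.2. A problem on the half-line

Write $[\eta]_r^2=(2\pi)^{-1}\int_{\mathbb R}|\omega|^{2r}|\hat\eta(\omega)|^2d\omega$, and define
$$
\kappa_s=\inf_\mu\big\{[\mu-\zeta_s]_{-s}^2+\|\mu\|_1^2\big\}, \tag{3.2}
$$
where $\mu$ ranges over finite signed measures on $[0,\infty)$. This is a problem of the type introduced by Stechkin (1967), in which an unbounded functional is approximated by bounded ones.

**Lemma 3.1.** *Problem (3.2) has a unique minimizer $\mu_s$. With $M=\|\mu_s\|_1>0$,*
$$
[\mu_s-\zeta_s]_{-s}^2=(2s-2)M^2,\qquad\kappa_s=(2s-1)M^2.
$$

We call the probability measure $\pi_s=|\mu_s|/M$ the *limiting profile*.

### 3.3. The main result

Put
$$
g=\Lambda C^{-1}\gamma,\qquad I=\int_{\partial\mathcal T}|g|^{2-1/s},\qquad h=(\tau I)^{1/(2s-1)} .
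$$

**Theorem 3.1.** *Consider (M) or (AR) with $s>1$, and assume that $g\not\equiv0$.*

(i) *As $\tau\to0$ we have $\Delta_\tau\sim\kappa_sIh$. Consequently*
$$
\Delta^{(N)}\sim\kappa_s\,I^{2s/(2s-1)}\,(\sigma^2/N)^{1/(2s-1)} .
$$

(ii) *Let $\xi_\tau$ be exact or approximate designs with $\Delta_\tau(\xi_\tau)\sim\Delta_\tau$, and let $X$ have distribution $\xi_\tau$. Then*
$$
\big(\bar X,\ |g(\bar X)|^{1/s}\,\ell(X)/h\big)
$$
*converges in distribution to a pair of independent variables. The first has density $|g|^{2-1/s}/I$ on $\partial\mathcal T$, and the second has distribution $\pi_s$.*

(iii) *Every fixed design $\xi$ with a bounded density satisfies $\liminf_{\tau\to0}\tau^{-1/(2s)}\Delta_\tau(\xi)>0$.*

In particular, the accuracy of the uniform design with $N$ observations can be reached with $O(N^{1-1/(2s)})$ well-placed observations. A vanishing fraction of the observations is in general still needed in the interior. The proof constructs designs that attain (i).

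**Remark 3.1.** The theorem also covers $D$-optimality. Let $\Sigma$ be the covariance matrix of the discrete BLUE, and put $Z=C^{1/2}\Sigma C^{1/2}-I_m\ge0$. Then $\log(1+\operatorname{tr}Z)\le\log\det(C\Sigma)\le\operatorname{tr}Z$, and $\operatorname{tr}Z$ is the loss for $\Lambda=C^{1/2}$. So the conclusions hold for the criterion $\log\det(C\Sigma)$, with $|g|^2=\gamma^TC^{-1}\gamma$.

## 4. Models with errors of integer order

### 4.1. The limiting profile

**Theorem 4.1.** *Let $s=p$ be an integer.*

(i) *If $p=2$, then $\kappa_2=3^{1/3}$, and $\pi_2$ has mass $1/2$ at each of $0$ and $24^{1/3}$. The two atoms of $\mu_2$ have opposite signs.*

(ii) *If $p\ge3$, then $\pi_p=\sum_{n\ge0}w_n\delta_{x_n}$, where $0=x_0<x_1<\cdots$ and all $w_n>0$. The atoms of $\mu_p$ alternate in sign, and*
$$
\frac{x_{n+1}}{x_n}\to\rho_p,\qquad\frac{w_{n+1}}{w_n}\to\rho_p^{\,1-2p},
$$
*where $\rho_p$ is the smallest root in $(1,\infty)$ of*
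$$
\sum_{j=0}^{2p-2}\binom{2p-2}{j}\frac{(-1)^j}{1+\rho^{\,j+1}}=0. \tag{4.1}
$$

The derivative of order $p-1$ can be estimated by a divided difference on $p$ points. For $p\ge3$, the theorem shows that neither this nor any other fixed finite difference scheme is asymptotically optimal.

### 4.2. The optimal design at a fixed noise level

Consider (AR) with $k=1$, and let $z=\Lambda C^{-1}Qf$ be the density of the continuous BLUE. The optimal design is unique. Let $\beta$ and $\delta$ be as in Theorem 2.1(iv).

**Theorem 4.2.** *Let $p\ge2$ and $g(A)\ne0$, and suppose that $z$ has no zero in $[A,B']$, where $A<B'<B$. For every sufficiently small $\tau$ there is $a\in(A,B')$, with $a-A=O(\tau^{1/(4p-2)})$, such that the optimal design has the following properties.*

(i) *On $(a,B')$ it has a density proportional to $|\beta^TQf|-P(0)^2\delta$. This function tends uniformly to $|z|$ as $\tau\to0$.*

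(ii) *If $p=2$, its support in $[A,a)$ is finite. If $p\ge3$, its support in $[A,a)$ is an infinite sequence $t_1<t_2<\cdots$ converging to $a$.*

(iii) *If $p=3$, then $(t_{n+2}-t_{n+1})/(t_{n+1}-t_n)\to r=0.3194\ldots$, where $r+1/r=1+\sqrt6$.*

The same statement holds at $B$. The atoms in (ii) accumulate inside the interval for a fixed $\tau$, so this effect is different from the expanding progression in Theorem 4.1. It corresponds to the accumulation of contact points that Robbins (1980) found in a control problem with a third-order state constraint. The number $r$ is the ratio in his example.

## 5. Examples

**Example 5.1.** Consider estimation of the mean on $[A,B]$ under Matérn errors with $\nu=p-1/2$, $p\ge2$. Then $P(x)=(x+\lambda)^p$, $\gamma=\lambda^p$ and $C=\lambda^{2p}(B-A+2p/\lambda)$. With $h_0=(2\sigma^2/N)^{1/(2p-1)}$, the optimal relative loss is
$$
C\Delta^{(N)}\sim\frac{2\kappa_p\,h_0}{B-A+2p/\lambda}.
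$$
The observations concentrate near the points $A+h_0x_n$ and $B-h_0x_n$. For $\nu=3/2$, asymptotically a quarter of them lie near each of
$$
A,\qquad A+(48\sigma^2/N)^{1/3},\qquad B-(48\sigma^2/N)^{1/3},\qquad B.
$$
The density $z$ is a positive constant, so Theorem 4.2 applies.

**Example 5.2.** The case $s=3$ includes $\nu=5/2$ on a line, $\nu=2$ in the plane and $\nu=3/2$ in space. Equation (4.1) gives $\rho_3+1/\rho_3=1+\sqrt3$, so $\rho_3=2.2966\ldots$. The calculation in Section 6.7 gives $\kappa_3\approx2.10$ and the following profile.

| $n$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| $x_n$ | 0 | 1.50 | 6.05 | 16.5 | 40.5 |
| $w_n$ | 0.371 | 0.498 | 0.129 | 0.002 | 0.00003 |

## 6. Appendix

In estimates, $c$ denotes a positive constant that may change from line to line.

### 6.1. Proof of Theorem 2.1

Choose an $\mathbb R^m$-valued measure $G_0$ on $m$ points with $\langle G_0,f^T\rangle=I_m$. For any $G$, the measure
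$$
G+(\Lambda-\langle G,f^T\rangle)G_0 \tag{6.1}
$$
is unbiased. Since measures are dense in $\mathcal L$, it follows that $\Delta_\tau\to0$ once (i) is proved.

(i) The functional $F_\tau$ is weak* lower semicontinuous and has bounded sublevel sets, so it has a minimizer among unbiased measures. By the Cauchy–Schwarz inequality, $\int|dG/d\xi|^2d\xi\ge\|G\|_1^2$, with equality exactly for $\xi=|G|/\|G\|_1$. A finite infimum in (2.1) is attained, by weak compactness in $L^2(\xi)$. This proves the characterization. Uniqueness follows from strict convexity.

(ii) Clearly $\Delta^{(N)}\ge\Delta_\tau$ for $\tau=\sigma^2/N$. Let $G=u|G|$, with $|u|=1$, be a minimizer, and put $\xi=|G|/\|G\|_1$.

Fix $\varepsilon>0$. Partition $\mathcal T\times S^{k-1}$ into $n=n(\varepsilon)$ Borel sets on each of which the continuous map $(t,u)\mapsto(u\delta_t,uf(t)^T)\in\mathcal L^k\times\mathbb R^{k\times m}$ has oscillation at most $\varepsilon$. Through $t\mapsto(t,u(t))$ this partitions $\mathcal T$ into sets $\mathcal T_j$, with masses $p_j=\xi(\mathcal T_j)$.

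Put $N'=N-n-m$. Draw $N_j=\lceil N'p_j\rceil$ independent points from $\xi$ conditioned on $\mathcal T_j$, and give such a point $t$ the weight $\|G\|_1p_ju(t)/N_j$. The squared weights sum to at most $\|G\|_1^2/N'$. The resulting measure $G'$ has mean $G$, and
$$
\mathbb E\big(\|G'-G\|_K^2+|\langle G'-G,f^T\rangle|^2\big)\le\varepsilon^2\|G\|_1^2/N'.
$$
Choose a realization that satisfies this bound and apply (6.1), using $m$ further observations. At most $N$ observations are used in total. Since $\|G\|_1^2/N\le\Delta_\tau/\sigma^2$, the triangle inequality gives $\Delta^{(N)}\le(1+c\varepsilon+o(1))^2\Delta_\tau$.

(iii) The ratio $\Delta_\tau/\tau$ increases as $\tau$ decreases, and it is at most $\|G\|_1^2$ for every measure $G$ representing $G^*$. Suppose its limit is finite. Then the minimizers are bounded in total variation and converge to $G^*$ in $\mathcal L^k$. Any weak* limit point represents $G^*$, and its squared total variation is at most that limit.

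(iv) By the Lagrange multiplier rule, $G$ minimizes $\|G\|_K^2+\tau\|G\|_1^2-2\langle G,\beta^Tf\rangle$ over all measures, for some $\beta$. Thus $v/\delta$ is a subgradient of $\|\cdot\|_1$ at $G$. This means that $|v|\le\delta$ and $\langle G,v\rangle=\delta\|G\|_1$. Finally, $\delta^2\le\tau\Delta_\tau\to0$ and $KG\to\Lambda C^{-1}f$ uniformly. Hence $\beta\to C^{-1}\Lambda^T$. ∎

### 6.2. Proof of Lemma 3.1

Let $\vartheta$ be a smooth probability density supported in $(0,1)$. Then $\zeta_s*\vartheta$ is smooth and $O(x^{-s})$ at infinity, and
$$
[\zeta_s*\vartheta-\zeta_s]_{-s}^2=(2\pi)^{-1}\int|\hat\vartheta-1|^2\omega^{-2}d\omega<\infty .
$$
So $\kappa_s<\infty$.

For $W\in C_c^\infty(\mathbb R)$ put
$$
\|W\|_+=\sup_{x\ge0}|W(x)|,\qquad J(W)=2\langle\zeta_s,W\rangle-[W]_s^2-\|W\|_+^2 .
$$
For any $\mu$, the objective in (3.2) minus $J(W)$ equals
$$
\big([\zeta_s-\mu]_{-s}^2-2\langle\zeta_s-\mu,W\rangle+[W]_s^2\big)+\big(\|\mu\|_1-\|W\|_+\big)^2+2\big(\|\mu\|_1\|W\|_+-\langle\mu,W\rangle\big). \tag{6.2}
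$$
All three terms are non-negative, so $\sup J\le\kappa_s$.

Embed $C_c^\infty(\mathbb R)$ in $L^2(\mathbb R)\oplus_2C_0[0,\infty)$ by $W\mapsto(|D|^sW,W)$. Then $\sup J$ is the squared norm of the functional $\zeta_s$ on this subspace. The Hahn–Banach theorem gives $\zeta_s=|D|^s\phi+\mu$ with $\|\phi\|_2^2+\|\mu\|_1^2=\sup J$. Hence $\sup J=\kappa_s$, and the infimum (3.2) is attained. The minimizer is unique by strict convexity, and it is non-zero because $[\zeta_s]_{-s}=\infty$.

The dilation $\mu\mapsto b^{-s}\mu(\cdot/b)$ fixes $\zeta_s$ and multiplies the two terms of (3.2) by $b$ and $b^{2-2s}$. Stationarity at $b=1$ gives the two identities. ∎

We record a consequence. Along a maximizing sequence for $J$, each term of (6.2) with $\mu=\mu_s$ tends to zero. After multiplication by factors tending to one, we obtain $W_n\in C_c^\infty(\mathbb R)$ with
$$
\|W_n\|_+=M,\qquad\langle\mu_s,W_n\rangle\to M^2,\qquad2\langle\zeta_s,W_n\rangle-[W_n]_s^2\to2sM^2, \tag{6.3}
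$$
for which the first term of (6.2) also tends to zero.

### 6.3. Proof of Theorem 3.1

Let $\|v\|_*^2=(2\pi)^{-d}\int|\hat v|^2/\hat K$, so that $|\langle G,v\rangle|\le\|G\|_K\|v\|_*$. The norms $\|\cdot\|_K$ and $\|\cdot\|_*$ are equivalent to those of $H^{-s}(\mathbb R^d)$ and $H^s(\mathbb R^d)$.

**Lemma 6.1.** *Let $a:\partial\mathcal T\to\mathbb R^k$ and $b:\partial\mathcal T\to(0,\infty)$ be smooth, and put $\psi=\ell/b(\bar t)$. For $\eta\in H^r(\mathbb R)$ with $[\eta]_r<\infty$, define*
$$
\eta_h=h^r\chi\,a(\bar t)\,\eta(\psi/h).
$$
*Then $\|\eta_h\|_{H^r}^2=O(h)$ as $h\to0$. Moreover, $\|\eta_h\|_K^2$ for $r=-s$, and $\|\eta_h\|_*^2$ for $r=s$, are equal to*
$$
h\,[\eta]_r^2\int_{\partial\mathcal T}|a|^2b^{1-2r}+o(h).
$$
*For $r=-s$ we also have $\langle\eta_h,f^T\rangle=o(h^{1/2})$.*

**Proof.** Use $(\bar t,\psi)$ as local coordinates. Sobolev spaces are preserved by changes of coordinates and by multiplication with test functions. Therefore
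$$
\|\eta_h\|_{H^r}^2\le c\,h^{2r}\|\eta(\cdot/h)\|_{H^r(\mathbb R)}^2\le c\,h\int(h^2+\omega^2)^r|\hat\eta|^2d\omega .
$$
So $\limsup h^{-1}\|\eta_h\|_{H^r}^2\le c[\eta]_r^2$. By density, it suffices to prove the other claims when $\hat\eta\in C_c^\infty(\mathbb R\setminus\{0\})$. Then all moments of $\eta$ vanish, which gives the last claim.

Let $\mathcal A$ be the operator $K$ if $r=-s$, and $K^{-1}$ if $r=s$. It has principal symbol $|\omega|^{2r}$. The standard expansion for oscillating functions [see Taylor (1981), Chapter VIII] gives
$$
\mathcal A(\chi ae^{iy\psi})=|y\nabla\psi|^{2r}\chi ae^{iy\psi}+O(|y|^{2r-1}),\qquad|y|\to\infty,
$$
uniformly on the support of $\chi$. Put $y=\omega/h$ and integrate against $\hat\eta$. Since $\|\eta_h\|_{L^1}=O(h^{r+1})$, we obtain
$$
\langle\eta_h,\mathcal A\eta_h\rangle=\int\chi^2|a|^2|\nabla\psi|^{2r}\,\big(\eta\,|D|^{2r}\eta\big)(\psi/h)\,dt+O(h^2).
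$$
On $\partial\mathcal T$ we have $|\nabla\psi|=1/b$, and the substitution $\ell=hbx$ finishes the proof. ∎

By (3.1), $G^*=\chi g\zeta_s(\ell)+R^*$, where $R^*\in H^{1-s}$ is supported in $\mathcal T$. For $\varepsilon>0$ put
$$
b=(|g|^2+\varepsilon^2)^{-1/(2s)} .
$$
Both $\int|g|^2b$ and $\int|g|b^{1-s}$ tend to $I$ as $\varepsilon\to0$.

**I. Lower bound.** For every measure $G$ and every smooth compactly supported $v$,
$$
F_\tau(G)\ge2\langle G^*-G,v\rangle-\|v\|_*^2+\tau\|G\|_1^2\ge2\langle G^*,v\rangle-\|v\|_*^2-\tau^{-1}\sup_{\mathcal T}|v|^2. \tag{6.4}
$$
Take $v=h^s\chi\,gb^s\,W_n(\ell/(hb))$, with $W_n$ from (6.3). Since $|g|b^s\le1$, the last term has size at most $\tau^{-1}h^{2s}M^2=hIM^2$.

Lemma 6.1 gives $\|v\|_*^2=h[W_n]_s^2\int|g|^2b+o(h)$. With $r=s-1$ it also gives $\langle R^*,v\rangle=O(h^{3/2})$. The homogeneity of $\zeta_s$ then yields
$$
\langle G^*,v\rangle=h\,\langle\zeta_s,W_n\rangle\int|g|^2b+o(h).
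$$
Let $\tau\to0$, then $n\to\infty$ and $\varepsilon\to0$. We obtain $\liminf\Delta_\tau/h\ge(2s-1)M^2I=\kappa_sI$.

**II. Upper bound.** Split $R^*$ by a partition of unity. Mollify each piece at scale $h^{3/4}$, using near the boundary a mollifier supported in an inward cone. This gives a function $R_h$ supported in $\mathcal T$ with
$$
\|R_h-R^*\|_K=O(h^{3/4}),\qquad\|R_h\|_1\le c\|R_h\|_{L^2}=O(h^{3(1-s)/4})=o(h^{1-s}).
$$
Let $G^\varepsilon$ be obtained by applying (6.1) to the measure
$$
\chi\,g\,(hb)^{-s}\mu_s\big(\ell/(hb)\big)+R_h .
$$
Apply Lemma 6.1 with $\eta=\mu_s-\zeta_s$ and $a=gb^{-s}$. It shows that the correction (6.1) has size $o(h^{1/2})$, and that
$$
\|G^\varepsilon-G^*\|_K^2\sim h(2s-2)M^2\int|g|^2b .
$$
Also $\|G^\varepsilon\|_1\sim h^{1-s}M\int|g|b^{1-s}$. Since $\tau h^{2-2s}=h/I$, we get
$$
\lim_{\varepsilon\to0}\lim_{\tau\to0}F_\tau(G^\varepsilon)/h=\kappa_sI .
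$$
Together with Theorem 2.1(ii), this proves (i).

**III. Convergence of designs.** Let $G_\tau$ attain (2.1) for $\xi_\tau$. Then $F_\tau(G_\tau)\sim\Delta_\tau$. The parallelogram law gives
$$
\|G_\tau-G^\varepsilon\|_K^2\le2F_\tau(G_\tau)+2F_\tau(G^\varepsilon)-4\Delta_\tau .
$$
Hence
$$
\lim_{\varepsilon\to0}\limsup_{\tau\to0}h^{-1}\|G_\tau-G^\varepsilon\|_K^2=0. \tag{6.5}
$$
It follows that $\|G_\tau-G^*\|_K^2\sim(2s-2)M^2Ih$, and therefore $h^{s-1}\|G_\tau\|_1\to MI$.

Let $a$ be smooth and $W\in C_c^\infty(\mathbb R)$. By Lemma 6.1, $\|h^s\chi aW(\ell/h)\|_*=O(h^{1/2})$. So (6.5) and the form of $G^\varepsilon$ imply
$$
h^{s-1}\langle G_\tau,\,aW(\ell/h)\rangle\to\int_{\{g\ne0\}}a^Tg\,|g|^{1-1/s}\int W(|g|^{-1/s}x)\,\mu_s(dx). \tag{6.6}
$$
Thus the images of $h^{s-1}G_\tau$ under $t\mapsto(\bar t,\ell/h)$ converge vaguely to a measure of total variation $MI$. Their total variations also converge to $MI$. Variation is lower semicontinuous on open sets, so the variation measures converge weakly by the portmanteau theorem. This proves (ii) with $|G_\tau|/\|G_\tau\|_1$ in place of $\xi_\tau$.

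Let $u$ be the density of $|G_\tau|/\|G_\tau\|_1$ with respect to $\xi_\tau$. Then
$$
\tau\|G_\tau\|_1^2\int(u-1)^2d\xi_\tau=\Delta_\tau(\xi_\tau)-F_\tau(G_\tau)=o(h).
$$
Since $\tau\|G_\tau\|_1^2\sim M^2Ih$, the two designs differ by $o(1)$ in total variation. This proves (ii).

**IV. Designs with bounded density.** As in (6.4),
$$
\Delta_\tau(\xi)\ge2\langle G^*,v\rangle-\|v\|_*^2-\tau^{-1}\int|v|^2d\xi .
$$
Put $h_1=\tau^{1/(2s)}$ and $v=\varepsilon h_1^s\chi gW(\ell/h_1)$, where $\langle\zeta_s,W\rangle>0$. The first term is asymptotically a positive multiple of $\varepsilon h_1$, and the other two are $O(\varepsilon^2h_1)$. A small fixed $\varepsilon$ proves (iii). ∎

### 6.4. Auxiliary results on splines

Let $p\ge2$ be an integer. In the remaining sections, $\chi$ denotes a smooth cut-off in an interval $J$ of length $2l$. It equals one on the middle half of $J$ and satisfies $0\le\chi\le1$ and $\chi^{(j)}=O(l^{-j})$.

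We need the Caccioppoli inequality
$$
\langle QU,\chi^{2p}U\rangle\ge\tfrac12\int\chi^{2p}(U^{(p)})^2-c\,l^{-2p}\int_JU^2,\qquad U\in H^p(J). \tag{6.7}
$$
It holds for $l\le1$, and for all $l$ if $Q$ is replaced by $(-1)^pD^{2p}$. To see this, put $A_j=l^j\|\chi^jU^{(j)}\|_2$, with $A_0=\|U\|_{L^2(J)}$. Integration by parts gives $A_j^2\le A_{j-1}A_{j+1}+cA_{j-1}A_j$. Hence $A_j\le\varepsilon A_p+c_\varepsilon A_0$ for $j<p$, and Leibniz's rule gives (6.7).

Call a function $V$ on an interval *extremal* if $|V|\le1$ and $(-1)^{p+1}V^{(2p)}$ is a measure whose positive and negative parts are carried by $\{V=1\}$ and $\{V=-1\}$, respectively. This is the optimality condition for minimizing $\int(V^{(p)})^2$ subject to $|V|\le1$. The class contains the constants in $[-1,1]$. It is invariant under a change of sign and under increasing affine changes of the argument.

An extremal function is a $C^{2p-2}$ spline of degree at most $2p-1$ with locally finitely many knots. Indeed, near any point at most one constraint is active, so $V^{(2p-1)}$ is monotone there. Every lower derivative then has finitely many intervals of monotonicity. So $\{|V|=1\}$ has locally finitely many components, and $V^{(2p)}$ is carried by their endpoints.

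If $U$ is a difference of two extremal functions, then at every knot
$$
(-1)^{p+1}\,U\cdot\big(\text{jump of }U^{(2p-1)}\big)\ge0. \tag{6.8}
$$

For $Y\in\mathbb R^{2p}$, let $S(Y)$ be the number of sign changes in
$$
Y_0,\ Y_1,\ \dots,\ Y_{2p-1},\ Y_{2p}:=(-1)^{p+1}Y_0,
$$
maximized over all assignments of signs to the zero coordinates of $Y$. The function $S$ is upper semicontinuous, and $S\equiv p+1\pmod2$. Away from knots, put $S_U(t)=S(U(t),\dots,U^{(2p-1)}(t))$. Counts of this kind are classical for differential equations [see Mallet-Paret and Smith (1990) and Elias (1997)]. We need a version for constraints.

**Lemma 6.2.** *Let $V$ and $\tilde V$ be extremal, and let $U=V-\tilde V$.*

(a) *$S_U$ is non-increasing.*

(b) *Suppose that $U(t_0)=U'(t_0)=0$ and $t_0$ is not a knot. Then $S_U(t_0)\ge\min\{S_U(t)+2,\,2p-1\}$ for all $t>t_0$ close to $t_0$.*

*Suppose further that $V$ and $\tilde V$ are extremal on a neighbourhood of $[b,\infty)$.*

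(c) *If $U,\dots,U^{(p-1)}$ vanish at $b$, then $U=0$ on $[b,\infty)$.*

(d) *If $|V(b)|<1$ and $|\tilde V(b)|<1$, then $S_U(b)\ge p+1$.*

**Proof.** (a) Consider the operation that adds a non-negative multiple of $Y_{j+1}$ to $Y_j$. If no coordinate vanishes before or after it, it can only change the sign of $Y_j$ to that of $Y_{j+1}$. This removes one sign change and creates at most one. By approximation, the operation does not increase $S(Y)$ for any $Y$.

By Horner's scheme, moving the point of evaluation of a polynomial to the right is a finite product of such operations. By (6.8), crossing a knot at which $U\ne0$ is also such an operation.

Now let $x$ be a knot with $U(x)=0$, and take $t'<x<t''$ close to $x$. If $U$ vanishes just to the right of $x$, it is a multiple of $(x-t)^{2p-1}$ just to the left. Then $S_U(t')\ge2p-1$, so by parity $S_U(t')$ has the largest possible value. Otherwise $U(t'')\ne0$. Add a small constant $\varepsilon$ whose sign makes (6.8) strict. Then
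$$
S_U(t'')=S_{U+\varepsilon}(t'')\le S_{U+\varepsilon}(t')\le S_U(t').
$$

(b) If $U$ vanishes near $t_0$, then $S_U(t_0)\ge2p-1$. Otherwise $U,U',U''$ have the same strict sign at $t$. Any assignment of signs at $t$ is also admissible at $t_0$. At $t_0$ we may further reverse the sign of $Y_1$, which adds two changes.

(c) Extend $U$ by zero to the left of $b$, and use (6.7) for $(-1)^pD^{2p}$ on $J=[-n,n]$. By (6.8), the left side is non-positive. Hence
$$
\int_b^{n/2}(U^{(p)})^2\le c\,n^{1-2p}. \tag{6.9}
$$
Let $n\to\infty$.

(d) Let $V_n$ minimize $\int_b^n(V_n^{(p)})^2$ subject to $|V_n|\le1$, where the derivatives of orders $0,\dots,p-1$ agree with those of $V$ at $b$ and vanish at $n$. Then $V_n$ is extremal, and (6.9) holds for $V-V_n$. So for large $n$ the $V_n$ are polynomials on a fixed interval $[b,b+\varepsilon]$, and they converge to $V$ there.

Define $\tilde V_n$ in the same way. At the point $n$, the vector of derivatives of $V_n-\tilde V_n$ has $p$ consecutive zeros. Its count is therefore at least $p$, and by parity at least $p+1$. By (a), the same bound holds at $b$. It passes to the limit by upper semicontinuity. ∎

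### 6.5. Proof of Theorem 4.1

For any $\mu$ with finite objective in (3.2), write $\delta_0^{(p-1)}-\mu=\phi^{(p)}$ with $\phi\in L^2(\mathbb R)$. Then $[\mu-\zeta_p]_{-p}^2=\int\phi^2$, and $\phi=0$ on $(-\infty,0)$. The $p$-th derivative of $\phi-1_{[0,\infty)}$ is a finite measure, so
$$
\phi(0+)=1,\qquad\phi^{(j)}(0+)=0\quad(1\le j\le p-2). \tag{6.10}
$$

Let $p=2$. Then $\phi'(x)=-\mu[0,x]$ for $x>0$, and this tends to zero at infinity. Hence $|\phi'|\le\|\mu\|_1/2$, and so $\int\phi^2\ge2/(3\|\mu\|_1)$. Equality holds for $\phi=(1-x\|\mu\|_1/2)_+$. Minimizing $2/(3M)+M^2$ gives $M^3=1/3$, which proves (i).

From now on $p\ge3$ and $\mu=\mu_p$.

**I. The dual spline.** For the functions $W_n$ in (6.3), the first term of (6.2) equals $\|\phi-(-1)^pW_n^{(p)}\|_2^2$. So a subsequence of $W_n/M$ converges locally uniformly on $[0,\infty)$ to a function $W$ with
$$
|W|\le1,\qquad\phi=(-1)^pMW^{(p)},\qquad\langle\mu,W\rangle=\|\mu\|_1 .
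$$
On $(0,\infty)$ we have $\mu=(-1)^{p+1}MW^{(2p)}$, so $W$ is extremal. The argument of Section 6.4 also shows that its knots do not accumulate at zero.

The measure $\mu$ has an atom at zero. Otherwise $\phi=1$ up to the first knot, and shifting $\mu$ to the left would reduce $\int\phi^2$. Thus $W^{(2p-1)}(0+)\ne0$.

By (6.10), the derivatives $W^{(p+1)},\dots,W^{(2p-1)}$ have the same strict sign for small $x>0$. For any constant $y\in[-1,1]$, this gives $S_{W-y}\le p+2$ near zero. By parity and Lemma 6.2(a), $S_{W-y}\le p+1$ at all points other than knots.

Since $2p-1>p+1$, the function $W$ is not constant on any interval. Lemma 6.2(d), with upper semicontinuity for $y=\pm1$, now gives
$$
S_{W-y}(x)=p+1\qquad\text{whenever }|W(x)|<1,\ |y|\le1. \tag{6.11}
$$
By Lemma 6.2(b), $W'$ vanishes only at knots. So $W$ is strictly monotone between consecutive atoms $0=x_0<x_1<\cdots$ of $\mu$, and the atoms alternate in sign. There are infinitely many of them, because a polynomial that is bounded on a half-line is constant.

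**II. Bounds for the ratios.** Apply (6.7) to $W$ on $[x/2,3x/2]$. The left side is non-positive, and interpolation gives $|W'(x)|\le c/x$. Since $W$ varies by 2 between atoms, $\inf_{n\ge1}x_{n+1}/x_n>1$.

Suppose that $x_{n+1}/x_n\to\infty$ along a subsequence. On $[x_n,x_{n+1}]$, $W$ is a polynomial bounded by one, so
$$
W^{(j)}(x_n)=O\big((x_{n+1}-x_n)^{-j}\big),\qquad1\le j\le2p-2 .
$$
Hence the polynomials $W(x_n+(x_n-x_{n-1})u)-W(x_n)$, $-1\le u\le0$, converge up to sign to $2u^{2p-1}$. At $u=-1/2$, the derivatives of this limit of orders $0,\dots,2p-1$ alternate strictly in sign. This contradicts (6.11). So $\sup_{n\ge1}x_{n+1}/x_n<\infty$.

**III. Limits under dilation.** Let $\mathcal V$ be the set of locally uniform limits on $(0,\infty)$ of $\pm W(\lambda_n\cdot)$, where $\lambda_n\to\infty$. By step II, every such sequence has a subsequence along which the knots and the polynomial pieces converge. So $\mathcal V$ is compact and invariant under dilations. Each $V\in\mathcal V$ is extremal, and it consists of a doubly infinite sequence of strictly monotone polynomial arcs between $-1$ and $1$.

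For $V\in\mathcal V$ and $|y|\le1$, there are points inside an arc at which $V-y,V',\dots,V^{(2p-1)}$ are all non-zero, since $V$ is not a polynomial. At every such point $S_{V-y}=p+1$, by (6.11).

We claim that for $V,\tilde V\in\mathcal V$,
$$
V(x)=\tilde V(\tilde x)\in(-1,1),\quad V'(x)\tilde V'(\tilde x)>0\quad\Longrightarrow\quad xV'(x)=\tilde x\tilde V'(\tilde x). \tag{6.12}
$$
Put $\alpha=V'(x)/\tilde V'(\tilde x)$ and $b=\tilde x-\alpha x$. If the claim fails, then $b\ne0$, and after exchanging $V$ and $\tilde V$ if necessary, $b>0$. The function
$$
U(t)=V(t)-\tilde V(\alpha t+b),\qquad t>0,
$$
satisfies $U(x)=U'(x)=0$.

Choose $\lambda_n\to0$ with $V(\lambda_n\cdot)\to V_0\in\mathcal V$. Inside the arcs of $V_0$, the functions $U(\lambda_n\cdot)$ converge to $V_0-\tilde V(b)$ together with their derivatives. So $S_U=p+1$ at points arbitrarily close to zero, and Lemma 6.2(a) gives $S_U(x)\le p+1$. But parts (b) and (d) of that lemma give $S_U(x)\ge\min\{p+3,2p-1\}>p+1$. This contradiction proves (6.12).

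On an increasing arc, regard $\log t$ as a function of $V\in[-1,1]$. By (6.12), any two such functions have the same derivative outside a finite set. So all increasing arcs of all members of $\mathcal V$ are dilates of each other. Since $\mathcal V=-\mathcal V$, there is a single $\rho>1$ with
$$
V(\rho t)=-V(t)\qquad\text{for all }V\in\mathcal V .
$$
Hence $x_{n+1}/x_n\to\rho$. The jumps of $V^{(2p-1)}$ are non-zero, and consecutive jumps have ratio $-\rho^{1-2p}$. Hence $w_{n+1}/w_n\to\rho^{1-2p}$.

**IV. The value of $\rho$.** We use Euler splines for exponential operators [see Micchelli (1976)]. On functions with $\psi(y+1)=-\psi(y)$, and for $\alpha\ge0$,
$$
(D+\alpha)^{-1}\psi(y)=\frac1{1+e^{-\alpha}}\int_0^1e^{-\alpha u}\psi(y-u)\,du. \tag{6.13}
$$
For $L\ge0$ define $\psi_{2p}=\sum_{n\in\mathbb Z}(-1)^n\delta_n$ and $\psi_j=(D+jL)^{-1}\psi_{j+1}$ for $j=2p-1,\dots,1$.

The function $\psi_{2p-1}$ is positive on $(0,1)$; put $y_{2p-1}=0$. If $\psi_{j+1}>0$ on $(y_{j+1},y_{j+1}+1)$, then $e^{jLy}\psi_j(y)$ increases on that interval from a negative to a positive value. So $\psi_j$ has one simple zero $y_j$ there, and $\psi_j>0$ on $(y_j,y_j+1)$.

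The zero $y_1=y_1(L)$ is continuous in $L$. For $L=0$, symmetry gives $y_j-y_{j+1}=1/2$, so $y_1(0)=p-1$. Further,
$$
\partial_L\psi_1=-\sum_{j=1}^{2p-1}j\,(D+jL)^{-1}\psi_1,
$$
and by (6.13) this is positive at $y_1$. Since $\psi_1'(y_1)>0$, the function $y_1(L)$ is strictly decreasing.

For $L>0$ and $0\le y\le1$, $\psi_1(y)$ is a positive multiple of
$$
\sum_{n\ge0}(-1)^ne^{-L(y+n)}\big(1-e^{-L(y+n)}\big)^{2p-2}.
$$
Now $y_1(L)$ is an integer exactly when $\psi_1(0)=0$. Expanding the power shows that this holds exactly when $e^L$ solves (4.1). It therefore remains to prove that $y_1(\log\rho)=p-2$.

Take $V\in\mathcal V$ with knots $\rho^n$, and put $L=\log\rho$ and $t=e^{-Ly}$. Up to a common non-zero factor, $\psi_j(y)=(-Lt)^jV^{(j)}(t)$. Thus $V^{(j)}$ and $V^{(j+1)}$ have the same sign exactly for $y\in(y_{j+1},y_j)$ modulo one. Summing over $j$, we see that $y_1$ is the average number of sign agreements between neighbours in $V',\dots,V^{(2p-1)}$.

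Almost everywhere $S_V=p+1$, so there are $p-1$ agreements among all $2p$ pairs. On each arc, $V'$ and $(-1)^{p+1}V^{(2p-1)}$ have opposite signs, because $V$ is extremal and $V^{(2p-1)}$ changes sign at each knot. So exactly one of the pairs $(V,V')$ and $(V^{(2p-1)},(-1)^{p+1}V)$ is an agreement. Hence $y_1=p-2$. ∎

### 6.6. Proof of Theorem 4.2

We may assume that $z>0$ on $[A,B']$. Let $G$ be the minimizer and put $w=\delta-v$. By Theorem 2.1(iv), $w\in C^{2p-2}[A,B]$ and
$$
0\le w\le2\delta,\qquad Qw=G-\tilde z\ \text{ in }(A,B),\qquad\tilde z=\beta^TQf-P(0)^2\delta .
$$
The measure $G^+$ is carried by $\{w=0\}$, and $G^-$ by $\{w=2\delta\}$. In particular $w\,dG\le0$. For small $\tau$ we have $\tilde z\ge z_0>0$ on a fixed interval $[A,B'']$ with $B''>B'$.

By Section 6.3, $\delta=O(h^p)$. By (6.6) and Theorem 4.1, $G^-$ has mass within distance $O(h)$ of $A$. If $p\ge3$, there are also points $A<t'<t''=A+O(h)$ with $t'\in\operatorname{supp}G^+$ and $t''\in\operatorname{supp}G^-$.

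**I. The continuous part.** We use a local energy argument of the kind developed by Bernis (1984). Let $J=[t-l,t+l]\subset(A,B'')$ with $l\le1$. Let $J'$ be its middle half, and put $m(l)=\max_Jw$. From (6.7),
$$
\tfrac12\int_{J'}(w^{(p)})^2+z_0\int_{J'}w\le c\,l^{1-2p}m(l)^2 .
$$
By interpolation, for every $\varepsilon>0$,
$$
m(l/2)\le\varepsilon\,l^{p-1/2}\|w^{(p)}\|_{L^2(J')}+c_\varepsilon l^{-1}\|w\|_{L^1(J')}\le\big(c\varepsilon+c_\varepsilon' l^{-2p}m(l)\big)\,m(l).
$$
Choose $\varepsilon$ small, and then $c_0>0$ small. If $m(l)\le c_0l^{2p}$, we obtain $m(l/2)\le c_0(l/2)^{2p}$. Iteration gives
$$
\max_{[t-l,t+l]}w\le c_0l^{2p}\quad\Longrightarrow\quad w(t)=0. \tag{6.14}
$$
So $w=0$ on $[A+c\,\delta^{1/(2p)},B']$.

Let $a$ be the smallest number such that $w=0$ on $[a,B']$. Then $a-A=O(h^{1/2})=O(\tau^{1/(4p-2)})$. Also $a>A$, because $G^-$ has mass near $A$. On $(a,B')$ we have $G=\tilde z\,dt$, which proves (i).

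**II. The atoms.** We need the following form of Rolle's theorem.

*On a sufficiently short closed interval, a function $u\in C^{2p-2}$ with $Qu\le-z_0$ in the interior has at most $2p$ zeros, counted with multiplicities up to $2p-1$.*

On short intervals $Q$ has a Pólya factorization $(-1)^pb_{2p}Db_{2p-1}\cdots Db_0$, with smooth positive $b_j$. If $u$ had $2p+1$ zeros, then $u_*=b_{2p-2}D\cdots Db_0u$ would have three distinct zeros. This is impossible, since $b_{2p-1}Du_*$ is strictly monotone. For small $\tau$ the statement applies to all subintervals of $[A,a]$.

Near a point where $w=2\delta$ we have $Q(w-2\delta)\le-z_0$. So there are only finitely many such points in $[A,a]$.

Next, suppose that $w,\dots,w^{(p-1)}$ all vanish at some $t\in[A,a)$. Integration by parts gives
$$
\int_t^a(P(D)w)^2=\int_t^aw\,dG-\int_t^a\tilde zw\le-z_0\int_t^aw .
$$
Hence $w=0$ on $[t,a]$, contrary to the definition of $a$. It follows that the zeros of $w$ do not accumulate in $[A,a)$. For $p=2$ there is no zero in $(A,a)$ at all, since an interior zero is at least double.

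Let $p\ge3$. Since $t'<t''<a$, the measure $G^+$ has an atom in $(A,a)$. Suppose that it has a last one, say $t$. Then $Qw\le-z_0$ on $(t,a)$. But $w$ has a double zero at $t$ and a zero of multiplicity $2p-1$ at $a$, which makes $2p+1$ zeros. This contradiction proves (ii).

**III. The ratio for $p=3$.** In this step $t_n\uparrow a$ denote the zeros of $w$. By step II, $w''(t_n)>0$. Put
$$
l_n^4=\frac{w''(t_n)}{\tilde z(a)},\qquad u_n(x)=\frac{w(t_n+l_nx)}{\tilde z(a)\,l_n^6},
$$
where $w$ is extended by zero beyond $B'$. Then $l_n\to0$.

For large $n$ we have $G\ge0$ on $[t_n,B']$. By convexity, $w$ then minimizes $\int_{t_n}^{B'}\{\frac12(P(D)u)^2+\tilde zu\}$ among $u\ge0$ with the same derivatives of orders $0,1,2$ at both ends.

After rescaling, comparison with one fixed compactly supported function bounds these functionals. By interpolation on unit intervals, the $u_n$ are uniformly bounded, and they are bounded in $H^3_{\rm loc}$. By (6.14), their supports are uniformly bounded.

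By lower semicontinuity, every limit point of $u_n$ minimizes
$$
\int_0^\infty\big\{\tfrac12(u''')^2+u\big\}
$$
among compactly supported $u\ge0$ with $u(0)=u'(0)=0$ and $u''(0)=1$. This is the problem of Robbins (1980). Its minimizer $u$ is unique, so $u_n\to u$ in $C^2$. The measure $1-u^{(6)}\ge0$ is carried by $\{u=0\}$, and on $(0,\infty)$ it is the vague limit of the rescaled measures $G$.

Let $y$ be the first positive zero of $u$. If $u''(y)=0$, then $u$ vanishes beyond $y$ and has seven zeros on $[0,y]$. This is impossible, because $u^{(6)}=1$ on $(0,y)$. So $u''(y)=r^4$ with $r>0$. Uniqueness gives $u(y+rx)=r^6u(x)$,  and compact support forces $r<1$.

The measure $1-u^{(6)}$ has an atom at $y$. Otherwise, by self-similarity, $u$ would be a single polynomial with infinitely many zeros on its support. So for large $n$, the first positive zero of $u_n$ is its only zero near $y$, and it carries an atom. Thus the $t_n$ are eventually the support points of the design, and
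$$
(t_{n+1}-t_n)/l_n\to y,\qquad l_{n+1}/l_n\to r .
$$

It remains to compute $r$. The function $u'u^{(5)}-u''u^{(4)}+\frac12(u''')^2-u$ has derivative zero, and it vanishes for large $x$. So $2u''u^{(4)}=(u''')^2$ at the zeros of $u$.

Dilate so that $y=1$, and write $u=x^2(1-x)^2\Pi(x)$ on $[0,1]$, where $\Pi$ is quadratic. With $\alpha=u'''(0)/(3u''(0))$, the last identity gives
$$
\Pi(x)/\Pi(0)=1+(\alpha+2)x+\big(\tfrac38\alpha^2+2\alpha+3\big)x^2 .
$$
The same formula holds for $\Pi(1-x)/\Pi(1)$, with $\alpha'=-\alpha/r$ in place of $\alpha$. Comparing $\Pi(1)$ and $\Pi'(1)$, we get
$$
r^4=\tfrac38(\alpha+4)^2,\qquad(\alpha+4)(\alpha'+4)=\tfrac83 .
$$
Since $(\alpha+4)+r(\alpha'+4)=4(1+r)$, both factors are positive and $\sqrt{8/3}\,(r^2+1/r)=4(1+r)$. This is equivalent to $r+1/r=1+\sqrt6$. ∎

### 6.7. Calculations for Example 5.2

Let $p=3$. By Lemma 6.2(c), the part of $W$ beyond $x_n$, $n\ge1$, is determined by $W(x_n)$ and $W''(x_n)\ne0$. These tails are therefore affine copies of each other up to sign. So the gaps $x_{n+1}-x_n$, $n\ge1$, form an exact geometric progression with ratio $\rho_3$.

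The function $W'W^{(5)}-W''W^{(4)}+\frac12(W''')^2$ is constant and tends to zero at infinity. Together with $W^{(4)}(0+)=0$, this shows that for some $b$,
$$
W'(x_1-u)=-W''(x_1)\Big(u+bu^2+\frac{b^2u^3}{3}-\frac{b^2u^4}{12x_1}\Big),\qquad0\le u\le x_1 .
$$
Matching derivatives at $x_2$, as at the end of Section 6.6, gives
$$
b(x_2-x_1)=\alpha:=3-\sqrt3/\rho_3 .
$$
The first two arcs have equal oscillation. Hence $y=bx_1\approx0.7385$ is the positive root of
$$
4y^4+20y^3+30y^2=\alpha^2(\alpha^2-8\alpha+18).
$$
The remaining scales are fixed by two conditions: each arc has oscillation 2, and the absolute jumps of $W^{(5)}$, including $|W^{(5)}(0+)|$, sum to one. These jumps are the weights $w_n$. Finally, $\kappa_3=5/W'''(0+)^2$.
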